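\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Dimension-free Universal Gradient Method\\ for Every Geometric Class of Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal algorithms for online convex optimization adapt to a short list of loss classes. We give one deterministic algorithm, using one gradient per round, that adapts to \emph{every} class closed under rigid motions and averaging. If the losses are Lipschitz in a neighborhood of the decision set, its regret is within a factor $O(\log^6 T)$ of the minimax regret of the unknown class under gradient feedback. This factor does not depend on the dimension. We also determine the minimax regret of every such class, up to logarithms of $T$, by an explicit formula involving one function at two points. The formula reveals rates $d^{p/2}$ between those of strongly convex and exp-concave functions, where earlier guarantees lose a factor of up to $\sqrt d$.
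\end{abstract}

\section{Introduction}

Online convex optimization (OCO) with gradient feedback is a repeated game on a convex set $K\subset\R^d$. Each round $t=1,\dots,T$ has three steps:
\begin{itemize}
\item the learner commits to a point $\x_t\in K$;
\item the adversary, having seen $\x_t$, picks a convex loss $f_t$;
\item the learner pays $f_t(\x_t)$ and is shown only a subgradient $\g_t\in\partial f_t(\x_t)$.
\end{itemize}
Performance is measured by the regret
$$R_T=\sum_{t=1}^T f_t(\x_t)-\min_{\uu\in K}\sum_{t=1}^T f_t(\uu).$$
The attainable regret depends on the class $\F$ of possible losses. It is $O(\sqrt T)$ for convex functions \cite{zink}, $O(\log T)$ for strongly convex functions and $O(d\log T)$ for exp-concave functions \cite{hak}. A universal algorithm attains these rates without being told the class.

Gouda, Naveed and Kamath \cite{source} point to two goals for such algorithms. They should also handle the classes that lie between the three standard ones, and they should not pay an unnecessary factor of $d$. We meet both goals at once.

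Call a class \emph{geometric} if it is closed under rigid motions of $\R^d$ and under averaging. In words, its definition does not refer to a coordinate system and survives mini-batching. The three standard classes are geometric. So are classes defined by uniform convexity or smoothness, and all intersections of geometric classes. For $f\in\F$, points $\x,\uu$ and $\g\in\partial f(\x)$, put
\begin{equation}\label{eq:QB}
B=f(\uu)-f(\x)-\ip{\g}{\uu-\x},\qquad
Q=\min\big\{d\ip{\g}{\uu-\x}^2,\ \|\g\|^2\|\uu-\x\|^2\big\}.
\end{equation}
Theorem~\ref{thm:main} shows that, up to factors polylogarithmic in $T$ and free of $d$,
$$\text{minimax regret of a geometric class}\ \approx\ \sup\,\min\Big\{\frac QB,\ \sqrt{TQ}\Big\},$$
and that a single algorithm attains this value for all geometric classes simultaneously. The two terms of $Q$ are the familiar signatures of exp-concavity and strong convexity. The theorem says that a pointwise blend of the two is necessary and sufficient for fast rates.

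Our algorithm combines a MetaGrad-type master with exponential-weights experts that switch between a linear surrogate loss and a Huber surrogate loss. The main new ingredient is a dichotomy (Lemma~\ref{lem:dich}) showing that these two surrogates suffice for every geometric class.

\section{Related Work}

MetaGrad \cite{metagrad} runs experts with many learning rates and merges them by a tilted average. It adapts to unknown exp-concavity, but pays $O(d\log T)$ on strongly convex functions. Maler \cite{maler} adds further experts and is optimal on all three standard classes. The method of \cite{source} runs SC-Adagrad \cite{scadagrad} under the same master and obtains $O(d\log T)$ for unknown strong convexity. Later work allows black-box experts \cite{usc} or removes the ensemble \cite{asgari,yang}. In particular, Yang et al.\ \cite{yang} obtain all three optimal rates with one parameter-free learner. These guarantees are optimal for a prescribed list of curvature conditions. Corollary~\ref{cor:p} gives classes on which they are polynomially suboptimal in $d$.

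Another line of work asks what makes a general class easy. Abernethy et al.\ \cite{aabr} express the full-information minimax regret as a supremum over stochastic processes and relate it to the curvature of the minimum expected loss. Van Erven et al.\ \cite{fast} connect mixability with the central and Bernstein conditions. Closest in spirit to our result, Frongillo et al.\ \cite{ucal} give one forecaster that is optimal for every proper loss, up to a factor of $\log T$ times the number of labels. Our setting is different, and our factor has no such dependence on the size of the problem.

We reuse several known tools. The master is the tilted average of \cite{metagrad} with the product update of \cite{gse}. Starting experts at every round comes from adaptive regret \cite{hs}. The volume argument for continuous exponential weights is that of \cite{hak}, and \cite{faces} explains how Gaussian priors recover gradient methods. Our lower bound combines random signs with the resisting-oracle idea of \cite{ny}.

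\section{Setup}

\subsection{Notation}
Vectors are bold and $\|\cdot\|$ is the Euclidean norm. We take $T\ge2$ and write $L=\lceil\log_2T\rceil$. The letter $C$ denotes absolute constants. Losses are convex functions $\R^d\to(-\infty,\infty]$, so a class may contain functions that are defined only on part of $\R^d$. For $\nu\ge0$, the Huber function is $h_\nu(p)=p^2$ if $|p|\le\nu$ and $h_\nu(p)=2\nu|p|-\nu^2$ otherwise. It is convex and $2\nu$-Lipschitz, and
\begin{equation}\label{eq:huber}
|p|\min\{|p|,\nu\}\le h_\nu(p)\le 2|p|\min\{|p|,\nu\}.
\end{equation}

\subsection{Assumptions and Definitions}

\noindent\textbf{Assumption 1:} $K$ is compact and convex, with diameter at most $D$.

\smallskip\noindent\textbf{Assumption 2 (margin $\omega>0$):} Each $f_t$ is finite and $G$-Lipschitz on the open $\omega D$-neighborhood of $K$.

\smallskip\noindent\textbf{Definition 1: Geometric class.} A class $\F$ is geometric if $f\circ U\in\F$ and $\theta f+(1-\theta)f'\in\F$ for all $f,f'\in\F$, all Euclidean isometries $U$ and all $\theta\in(0,1)$.

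\smallskip\noindent\textbf{Definition 2: Minimax regret.} We set
$$V_T^\omega(\F)=\sup_K\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\ \E R_T .$$
Here $K\subset\R^d$ satisfies Assumption 1, and the adversary uses members of $\F$ with margin $\omega$. (The value is $0$ if there are none.) The learner may randomize and knows $\F$, $K$, $\omega$ and $T$. The value is nonincreasing in $\omega$. In particular, it is at most the usual minimax regret, for which gradients need to be bounded only on $K$.

\smallskip\noindent\textbf{Definition 3: Two-point complexity.} With $B$ and $Q$ as in \eqref{eq:QB}, we set
$$\Gamma_T^\omega(\F)=\sup\,\min\{Q/B,\sqrt{TQ}\}.$$
The supremum is over $\x\in\R^d$, functions $f\in\F$ that are finite and $G$-Lipschitz on the open ball of radius $\omega D$ about $\x$, subgradients $\g\in\partial f(\x)$, and points $\uu$ with $\|\uu-\x\|\le D$ and $f(\uu)<\infty$. We use $Q/0=\infty$ and $\sup\emptyset=0$.

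\smallskip
Our algorithm receives only $K,G,D$ and $T$. Rescaling preserves geometric classes, so from now on $G=D=1$, except in the statement of Theorem~\ref{thm:main}.

\section{Algorithm}

The algorithm has two levels. Write $p_t(\uu)=\ip{\g_t}{\x_t-\uu}$. There is one expert $e=(\tau,r,\eta,S)$ for each choice of
$$\tau\in\{1,\dots,T\},\quad r\in\{2^{-L},\dots,2^{-1},1\},\quad \eta\in\{2^{-L},\dots,2^{-1}\},\quad S\in\{1,2,4,\dots,2^{L+2}\}.$$
These are a starting time, a radius, a learning rate and a threshold. Expert $e$ is awake in the rounds $t>\tau$.

\begin{algorithm}[H]
\caption{Meta Algorithm}\label{alg:meta}
Set $W_2^e=1$ for all experts and play any $\x_1\in K$\;
\For{$t=2,\dots,T$}{
Get the prediction $\y_t^e$ of each awake expert from Algorithm~\ref{alg:expert}\;
Play $\x_t=\sum_{e\text{ awake}}W_t^e\eta^e\y_t^e\big/\sum_{e\text{ awake}}W_t^e\eta^e$ and observe $\g_t$\;
Set $W_{t+1}^e=W_t^e\,(1+\eta^ep_t(\y_t^e))$ for awake experts and $W_{t+1}^e=W_t^e$ for the others\;
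}
\end{algorithm}

\medskip
\noindent\textbf{Experts:} Fix $e=(\tau,r,\eta,S)$. This expert works on $K_e=\{\uu\in K:\|\uu-\x_\tau\|\le r\}$. Put
$$\beta=d\eta,\qquad D_t=\|\x_t-\x_\tau\|+r,\qquad b_t=\|\g_t\|D_t,\qquad \nu_t=b_t/\sqrt d .$$
Then $D_t\le2$, and $|p_t(\uu)|\le b_t$ on $K_e$.

The expert labels each round $t>\tau$. If $b_t\le4\cdot2^{-L}$, the label is \emph{negligible}. Otherwise it is the pair of integers $(i,j)$ with
$$2^{-i}<\|\g_t\|\le2^{1-i},\qquad 2^{-j}<D_t\le2^{1-j}.$$
In that case $1\le i\le L$ and $0\le j\le L$, so there are at most $J=3L^2$ labels. Let $E_t$ be the sum of $b_{t'}^2$ over the rounds $t'\in(\tau,t]$ that have the same label as $t$. With $A=4096$, the surrogate loss is
\begin{equation}\label{eq:sur}
s_t(\uu)=-p_t(\uu)+A\eta\cdot
\begin{cases}
d\,h_{\nu_t}(p_t(\uu))&\text{if }E_t>S\text{ and }\beta\nu_t\le1/(2A),\\
b_t^2&\text{otherwise.}
\end{cases}
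\end{equation}
Thus the expert relies on curvature in the direction of a gradient only after it has seen many rounds with the same label. In both cases $s_t$ is a convex, $2$-Lipschitz function of $p_t(\uu)$.

\begin{algorithm}[H]
\caption{Expert algorithm}\label{alg:expert}
\KwIn{$e=(\tau,r,\eta,S)$}
\For{$t=\tau+1,\dots,T$}{
Let $\mu_t$ have density on $K_e$ proportional to
$\exp\big(-\frac{d}{2r^2}\|\uu-\x_\tau\|^2-\beta\sum_{\tau<t'<t}s_{t'}(\uu)\big)$\;
Send the mean $\y_t^e$ of $\mu_t$ to Algorithm~\ref{alg:meta}\;
Receive $\x_t,\g_t$ and form $s_t$ by \eqref{eq:sur}\;
}
\end{algorithm}

\smallskip\noindent Densities are taken with respect to Lebesgue measure on the affine hull of $K$.

\section{Regret Analysis}

\subsection{Preliminaries}

\begin{lemma}[\cite{bl}; {\cite[Section 5]{lv}}]\label{lem:lc}
(a) Suppose $\uu$ has density proportional to $\exp(-\|\uu-\x\|^2/(2a^2)-\phi(\uu))$ on a convex set, with $\phi$ convex. Then $\ip{\g}{\uu}$ is log-concave with variance at most $a^2\|\g\|^2$.

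(b) A log-concave real random variable $Y$ with variance $v^2>0$ has density at most $1/v$. It satisfies $\Pr(|Y-\E Y|>\theta v)\le \exp(1-\theta)$ for all $\theta\ge0$.
\end{lemma}

Fix a geometric class $\F$ and a number $\delta\in(0,1]$. For $\rho>0$, let $\cS_\rho$ be the set of triples $(\g,\z,B)$ with $\|\z\|\le1$ that have a \emph{witness}. A witness is an $f\in\F$ that is finite and $1$-Lipschitz on the open ball of radius $\rho$ about $\mathbf0$, with
$$\g\in\partial f(\mathbf0),\qquad f(\z)-f(\mathbf0)-\ip{\g}{\z}\le B.$$
Isometry invariance, closure under averaging and convexity of $f$ give, respectively:
\begin{itemize}
\item[(S1)] $\cS_\rho$ is invariant under applying one orthogonal map to both $\g$ and $\z$;
\item[(S2)] for fixed $\z$, it is convex in $(\g,B)$;
\item[(S3)] if $(\g,\z,B)\in\cS_\rho$ and $\theta\in[0,1]$, then $(\g,\theta\z,\theta B)\in\cS_\rho$.
\end{itemize}

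Write $\g_\perp$ for the component of $\g$ orthogonal to $\z$. For $0<\ell<\delta$, let $\cC_{\rho,\ell}$ be the set of $(\sigma,w,B)$ with $w\ge0$ such that
$$(\g,\z,B)\in\cS_\rho\quad\text{whenever}\quad\|\z\|=\ell,\quad\ip{\g}{\z}=\sigma,\quad\ell\|\g_\perp\|\le w.$$
This set is convex, as one sees from (S2) by splitting $\g_\perp$ in proportion to the two values of $w$. Membership is preserved when $w$ decreases or $B$ increases. Moreover, a single triple $(\g,\z,B)\in\cS_\rho$ with $\|\z\|=\ell$ gives
\begin{equation}\label{eq:single}
(\ip{\g}{\z},\ \ell\|\g_\perp\|,\ B)\in\cC_{\rho,\ell}.
\end{equation}
Indeed, (S1) supplies all orthogonal components of the same length, and (S2) supplies the shorter ones.

Call $(\ell,\sigma,m,n)$ a \emph{hard tuple} if $\sigma>0$, the integers $m,n\ge1$ satisfy $m\le d$ and $mn\le T$, and for both signs
$$\Big(\pm\sigma,\ \sigma\sqrt{m-1},\ \frac{\sigma}{100\sqrt n}\Big)\in\cC_{\rho,\ell}.$$
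Let $H_\rho$ be the supremum of $m\sigma\sqrt n$ over hard tuples.

\begin{lemma}\label{lem:hard}
We have $H_\rho\le\Gamma_T^\rho(\F)\le\sqrt T$ and $H_{\omega+\delta}\le200L\,V_T^\omega(\F)$.
\end{lemma}

\begin{proof}
Fix a hard tuple and put $B=\sigma/(100\sqrt n)$. A triple with $\ip{\g}{\z}=\sigma$ and $\ell\|\g_\perp\|=\sigma\sqrt{m-1}$ has $Q=m\sigma^2$. Both $Q/B$ and $\sqrt{TQ}$ are then at least $m\sigma\sqrt n$. Since $Q\le1$ always, the first claim follows.

For the second claim let $\rho=\omega+\delta$. We use a set $K$ of diameter $\ell$, and the adversary draws a comparator $\uu\in K$ in advance. Let $\z=\uu-\x_t$. Call $\g$ \emph{available} if
$$|\ip{\g}{\z}|\le\sigma\|\z\|/\ell\qquad\text{and}\qquad\|\g_\perp\|\le\sigma\sqrt{m-1}/\ell .$$
When $\z=\mathbf0$, use the first coordinate vector $\e_1$ in place of $\z$ in this definition. For available $\g$ we have $(\g,\z,B\|\z\|/\ell)\in\cS_\rho$. The adversary can play its witness translated to $\x_t$ and reveal $\g$. This loss has margin $\omega$ because $\ell<\delta$, and
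$$f_t(\x_t)-f_t(\uu)\ge\ip{\g}{\x_t-\uu}-B\|\z\|/\ell .$$
For $\g=-\sigma\z/(\ell\|\z\|)$ the right side is nonnegative, and for $\z=\mathbf0$ it is zero. So the adversary can \emph{stop} at any time, and the remaining rounds will not reduce the regret against $\uu$.

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. The fourth moment bound gives $\E|\xi_1+\dots+\xi_n|\ge\sqrt{n/3}$. We use $\operatorname{sign}(0)=1$.

\emph{Case $m<48L$.} Take $K=[-\ell/2,\ell/2]\e_1$ and $\uu=-\frac\ell2\operatorname{sign}(\sum_{t\le n}\xi_t)\e_1$. Reveal $\g_t=\xi_t\sigma\e_1/\ell$ for $n$ rounds and then stop. Since $\x_t$ is independent of $\xi_t$, the expected regret is at least
$$\tfrac\sigma2\sqrt{n/3}-nB\ \ge\ \sigma\sqrt n/4\ \ge\ m\sigma\sqrt n/(200L).$$

\emph{Case $m\ge48L$.} Put $k=\lfloor m/2\rfloor\ge24L$, $a=\ell/\sqrt{8k}$ and $K=[-a,a]^{2k}\times\{0\}^{d-2k}$. Split the first $kn$ rounds into $k$ blocks of length $n$. In block $i$ the planned gradient is $\g_t=\xi_t\sigma\sqrt k\,\e_i/(4\ell)$. Let $u_i$ be $-a$ times the sign of the sum of the $\xi_t$ in block $i$. Draw $u_{k+1},\dots,u_{2k}$ independently and uniformly from $\{\pm a\}$.

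The planned gradient is available if $\|\x_t-\uu\|\ge a\sqrt k/2$, since each coordinate of $\x_t-\uu$ is at most $2a$ in absolute value. The adversary stops at the first round where this inequality fails, or after $kn$ rounds.

Let $\tilde\x_t$ be the points that the learner would play if shown all the planned gradients. Each $\tilde\x_t$ is independent of $\xi_t$ and of $u_{k+1},\dots,u_{2k}$. Given $\tilde\x_t$, each of these $k$ coordinates of $\uu$ differs from that of $\tilde\x_t$ by at least $a$ with probability at least $1/2$, independently. By Hoeffding's inequality, an early stop has probability at most $T\exp(-k/8)\le T\exp(-3L)$. Also $|\ip{\g_t}{\tilde\x_t-\uu}|\le\sigma$, and
$$\E\sum_{t\le kn}\ip{\g_t}{\tilde\x_t-\uu}\ \ge\ k\,\frac{\sigma}{4\sqrt8}\sqrt{n/3}\ \ge\ \frac{k\sigma\sqrt n}{20}.$$
The expected regret is therefore at least
$$\frac{k\sigma\sqrt n}{20}-knB-\sigma T^2\exp(-3L)\ \ge\ \frac{k\sigma\sqrt n}{25}-\frac\sigma5\ \ge\ \frac{m\sigma\sqrt n}{100}.$$
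Taking the supremum over hard tuples completes the proof.
\end{proof}

The next lemma is the heart of the argument. Among rounds with comparable gradient norms and comparable distances to the comparator, either all have isotropic curvature or all have Huber curvature along the gradient. If neither held, we could average an orthogonal gradient from one function with a nearly linear slope from another and obtain a hard tuple of too large a value.

\begin{lemma}[Dichotomy]\label{lem:dich}
There is an absolute constant $C_0\ge4$ such that the following holds with $\Lambda=C_0L(1+H_\rho)/\delta$. Let $\gamma\ge2^{-L}$ and $\lambda>0$. Let $(\g_t,\z_t,B_t)$ be finitely many triples in $\cS_{\rho+\delta}$ with
$$\|\g_t\|\ge\gamma,\qquad\lambda\le\|\z_t\|\le10\lambda .$$
Let $0<b_t\le20\gamma\lambda$ and $\nu_t=b_t/\sqrt d$. Then at least one of the following holds:
\begin{itemize}
\item[(I)] $B_t+\Lambda/T\ge b_t^2/\Lambda$ for all $t$;
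\item[(II)] $\sqrt d\,b_t\le\Lambda$ and $B_t+\Lambda/T\ge d\,h_{\nu_t}(\ip{\g_t}{\z_t})/\Lambda$ for all $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Put
$$\varepsilon=\frac1{2400},\qquad \ell_0=\frac{\varepsilon\delta}{2L},\qquad M=10^5(1+H_\rho),\qquad \Lambda=\frac{800M}{\ell_0},$$
which fixes $C_0$. Let $\ell=\ell_0\lambda$, $b=\gamma\ell\le1$ and $\cC=\cC_{\rho,\ell}$. Write $\hat\z_t=\z_t/\|\z_t\|$, $\sigma_t=\ell|\ip{\g_t}{\hat\z_t}|$ and $B_t'=2\ell_0B_t$. By (S3), $(\g_t,2\ell\hat\z_t,B_t')\in\cS_{\rho+\delta}$. It suffices to prove one of
\begin{itemize}
\item[(I$'$)] $B_t'+M/T\ge b^2/M$ for all $t$;
\item[(II$'$)] $\sqrt d\,b\le\varepsilon M$ and $B_t'+M/T\ge(d/M)\,\sigma_t\min\{\sigma_t,b/\sqrt d\}$ for all $t$.
\end{itemize}
Indeed, $b\ge\ell_0b_t/20$ and $\sigma_t\ge\ell_0|\ip{\g_t}{\z_t}|/10$. Dividing by $2\ell_0$ and using \eqref{eq:huber} turns these into (I) and (II).

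Suppose that both fail. Let the index $0$ minimize $B_t'$, so that
\begin{equation}\label{eq:fail}
B_0'+M/T<b^2/M .
\end{equation}

\emph{Step 1: slopes of both signs.} We claim that for every $t$,
\begin{equation}\label{eq:two}
(\sigma,0,B_t')\in\cC\qquad\text{whenever }|\sigma|\le\max\{\sigma_t-B_t',0\}.
\end{equation}
Let $f$ witness $(\g_t,2\ell\hat\z_t,B_t')$, and put $q(a)=f(a\hat\z_t)-f(\mathbf0)-a\ip{\g_t}{\hat\z_t}$. This function is convex and nonnegative, with $q(0)=0$ and $q(2\ell)\le B_t'$. Take $\g'\in\partial f(\ell\hat\z_t)$. Then $q'=\ip{\g'-\g_t}{\hat\z_t}$ is a subgradient of $q$ at $\ell$, so $0\le\ell q'\le B_t'$.

The errors of the linearization of $f$ at $\ell\hat\z_t$, evaluated at $2\ell\hat\z_t$ and at $\mathbf0$, are $q(2\ell)-q(\ell)-\ell q'$ and $\ell q'-q(\ell)$. Both are at most $B_t'$. Since $\ell<\delta$, a translate of $f$ witnesses $(\g',\pm\ell\hat\z_t,B_t')\in\cS_\rho$. Finally $\ell|\ip{\g'}{\hat\z_t}|\ge\sigma_t-B_t'$, so \eqref{eq:single} and convexity of $\cC$ give \eqref{eq:two}.

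\emph{Step 2: a nearly linear piece.} We claim that
\begin{equation}\label{eq:ray}
(\sigma,0,\varepsilon|\sigma|+B_0')\in\cC\qquad\text{whenever }|\sigma|\le b.
\end{equation}
Let $f$ be the witness for the index $0$, and let $\e=\g_0/\|\g_0\|$. The points $2\ell j\e$, for $j=0,\dots,L/\varepsilon$, lie within distance $\delta$ of $\mathbf0$. Let $a_j$ be the inner product of $\e$ with a subgradient of $f$ at the $j$-th point, with $a_0=\|\g_0\|$. The $a_j$ are nondecreasing and lie in $[\gamma,1]\subset[2^{-L},1]$. Hence $a_{j+1}\le2^\varepsilon a_j\le(1+\varepsilon)a_j$ for some $j$.

A subgradient at the midpoint of these two points has slope $a\in[a_j,a_{j+1}]$ along $\e$. Its linearization error at each of the two points is at most $\varepsilon a\ell$. As in Step 1, $(\pm a\ell,0,\varepsilon a\ell)\in\cC$, where $a\ell\ge b$. Taking convex combinations with $(0,0,B_0')\in\cC$ proves \eqref{eq:ray}.

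\emph{Step 3: building a hard tuple.} We find an integer $m\in[1,d]$ and $\sigma>0$ with
\begin{equation}\label{eq:goal}
m\sigma\le\varepsilon M,\qquad M^2\le Tm\sigma^2,\qquad
\Big(\pm\frac\sigma{12},\ \frac{\sigma\sqrt{m-1}}{12},\ \frac{2m\sigma^2}M\Big)\in\cC .
\end{equation}
If $\sigma_0\ge b/2$, then $m=1$ and $\sigma=b$ work, by \eqref{eq:fail} and \eqref{eq:two}.

So let $\sigma_0<b/2$. Then $\ell\|\g_{0,\perp}\|\ge b/2$, and (S3) and \eqref{eq:single} give $(\ell\ip{\g_0}{\hat\z_0},b/2,B_0')\in\cC$. We also have $(\pm\sigma_0/2,0,2B_0')\in\cC$, by \eqref{eq:two} if $\sigma_0\ge2B_0'$ and by \eqref{eq:ray} otherwise. Combining these with weights $1/3$ and $2/3$, with the sign chosen to cancel the slope, gives
\begin{equation}\label{eq:trans}
(0,\ b/6,\ 2B_0')\in\cC .
\end{equation}
It is now enough to find $m$ and $\sigma$ with
\begin{equation}\label{eq:goal2}
m\sigma\le\varepsilon M,\qquad m\sigma^2\le b^2,\qquad B_0'+\frac MT\le\frac{m\sigma^2}M,\qquad\Big(\pm\frac\sigma2,\ 0,\ \frac{2m\sigma^2}M\Big)\in\cC,
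\end{equation}
because averaging the last two points with \eqref{eq:trans} and using convexity yields \eqref{eq:goal}. There are two cases.

Suppose $\sqrt d\,b>\varepsilon M$. Take $m=\lfloor(\varepsilon M/b)^2\rfloor\in[1,d]$ and $\sigma=b/\sqrt m$. The three inequalities in \eqref{eq:goal2} hold by this choice and \eqref{eq:fail}. Since $m\sigma\ge\varepsilon M/\sqrt2$, we have $\varepsilon\sigma/2\le m\sigma^2/M$. The last condition then follows from \eqref{eq:ray}.

Suppose $\sqrt d\,b\le\varepsilon M$. As (II$'$) fails, some index $t$ satisfies
$$B_t'+M/T<d\sigma_t\sigma/M,\qquad\text{where }\sigma=\min\{\sigma_t,b/\sqrt d\}>0.$$
Take $m=d$. The first two inequalities in \eqref{eq:goal2} are immediate. The third follows from $B_0'\le B_t'$ if $\sigma=\sigma_t$, and from \eqref{eq:fail} otherwise. Since $B_t'\le\varepsilon\sigma_t$, \eqref{eq:two} gives $(\pm\sigma_t/2,0,B_t')\in\cC$. Give this point weight $\sigma/\sigma_t$ and give $(0,0,B_0')$ the remaining weight. This yields the last condition.

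\emph{Step 4: contradiction.} Given \eqref{eq:goal}, let $n=\lfloor(\varepsilon M/(m\sigma))^2\rfloor\ge1$. Then
$$mn\le\frac{M^2}{m\sigma^2}\le T,\qquad \frac{2m\sigma^2}M\le\frac{2\varepsilon\sigma}{\sqrt n}=\frac{\sigma/12}{100\sqrt n}.$$
So $(\ell,\sigma/12,m,n)$ is a hard tuple. Its value is at least $\varepsilon M/(12\sqrt2)>H_\rho$, a contradiction.
\end{proof}

\subsection{Meta Regret}

For a fixed expert write $\bar p_t=p_t(\y_t^e)=\E_{\mu_t}p_t$. This is the linearized regret of the master against that expert in round $t$.

\begin{lemma}\label{lem:meta}
For every expert $e=(\tau,r,\eta,S)$ and every $\tau'\le T$,
$$\sum_{\tau<t\le\tau'}(\bar p_t-\eta\bar p_t^2)\le\frac{6L}\eta .$$
\end{lemma}
\noindent The proof is standard and appears in Appendix~\ref{app:meta}.

\subsection{Expert Regret}

\begin{lemma}\label{lem:step}
In every round $t>\tau$ we have $\ \ln\E_{\mu_t}\exp(-\beta s_t)\le\beta(\bar p_t-\eta\bar p_t^2)$.
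\end{lemma}

\begin{proof}
Let $Y=p_t(\uu)-\bar p_t$ with $\uu\sim\mu_t$, and let $v^2$ be its variance. By Lemma~\ref{lem:lc}(a), $Y$ is log-concave and $v^2\le\|\g_t\|^2r^2/d\le\nu_t^2$.

Consider first the linear surrogate. The same variance bound holds under every exponential tilt of $\mu_t$. The second derivative of $\theta\mapsto\ln\E\exp(\theta Y)$ is such a variance, so
$$\ln\E\exp(\beta Y)\le\beta^2\nu_t^2/2=\beta\eta b_t^2/2.$$
The claim follows from $\bar p_t^2\le b_t^2$ and $A\ge3/2$.

Now consider the Huber surrogate, for which $\beta v\le1/(2A)$. Let $Y'$ be an independent copy of $Y$. Recall that $s_t$ is a $2$-Lipschitz function of $Y$. Lemma~\ref{lem:lc}(b) gives $\E Y^{2k}\le3\,(2k)!\,v^{2k}$. By symmetrization and convexity of $\cosh$,
$$\E\exp\big(-\beta(s_t-\E s_t)\big)\le\E\cosh\big(2\beta(Y-Y')\big)\le\E\cosh(4\beta Y)\le1+3\sum_{k\ge1}(4\beta v)^{2k}\le1+64\beta^2v^2 .$$
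Hence
$$\ln\E\exp(-\beta s_t)\le\beta\big(\bar p_t-A\beta\,\E h_{\nu_t}(p_t)+64\beta v^2\big).$$
We bound $\E h_{\nu_t}(p_t)$ from below in two ways. The density bound gives $\Pr(|p_t|\ge v/4)\ge1/2$, so it is at least $v^2/32$. By Jensen's inequality, \eqref{eq:huber} and $|\bar p_t|\le\sqrt d\,\nu_t$, it is also at least $\bar p_t^2/\sqrt d$. Averaging the two bounds gives $A\beta\,\E h_{\nu_t}(p_t)\ge64\beta v^2+\eta\bar p_t^2$.
\end{proof}

\begin{lemma}\label{lem:expert}
For every expert $e$, every $\uu\in K_e$ and every $\tau'\le T$,
$$-\sum_{\tau<t\le\tau'}s_t(\uu)\le\frac{9L}\eta .$$
\end{lemma}

\begin{proof}
All sums run over $(\tau,\tau']$. The normalizing constants telescope:
$$\sum_t\ln\E_{\mu_t}\exp(-\beta s_t)=\ln\E_{\mu_{\tau+1}}\exp\Big(-\beta\sum_ts_t\Big).$$
The density of $\mu_{\tau+1}$ varies by a factor of at most $\exp(d/2)$ on $K_e$. So the set $(1-1/T)\uu+K_e/T\subset K_e$ has measure at least $T^{-d}\exp(-d/2)$. On this set $\sum_ts_t\le\sum_ts_t(\uu)+2$. Dividing by $\beta=d\eta$ and applying Lemma~\ref{lem:step} gives
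$$-\sum_ts_t(\uu)\le\sum_t(\bar p_t-\eta\bar p_t^2)+2+\frac{\ln T+1/2}\eta .$$
Lemma~\ref{lem:meta} and $\eta\le1/2$ finish the proof.
\end{proof}

\subsection{Total Regret}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $d$ and $T$, every geometric class $\F$, and all $\omega>0$ and $\delta\in(0,1]$. On every sequence from $\F$ with margin $\omega+\delta$, Algorithm~\ref{alg:meta} has
\begin{equation}\label{eq:main1}
R_T\le\frac{CL^6}\delta\big(GD+V_T^\omega(\F)\big)
\qquad\text{and}\qquad
R_T\le\frac{CL^5}\delta\big(GD+\Gamma_T^\omega(\F)\big).
\end{equation}
Furthermore, the two-point complexity characterizes the minimax regret:
\begin{equation}\label{eq:main2}
V_T^{\omega+\delta}(\F)\le\frac{CL^5}\delta\big(GD+\Gamma_T^\omega(\F)\big),
\qquad
\Gamma_T^{\omega+\delta}(\F)\le\frac{CL^2}\delta\big(GD+V_T^\omega(\F)\big).
\end{equation}
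The algorithm does not depend on $\F$, $\omega$ or $\delta$.
\end{theorem}

\begin{proof}
Let the losses have margin $\rho+\delta$, and let $\Lambda$ be as in Lemma~\ref{lem:dich}. We first show that
\begin{equation}\label{eq:core}
R_T\le CL^4\Lambda .
\end{equation}
Since $R_T\le T$, we may assume $4AJ\Lambda\le2^L$. The grid then contains a rate $\eta$ with
$$\frac1{8AJ\Lambda}\le\eta\le\frac1{4AJ\Lambda}.$$
Fix $\uu\in K$. Put $\z_t=\uu-\x_t$ and $B_t=f_t(\uu)-f_t(\x_t)-\ip{\g_t}{\z_t}\ge0$. Then $(\g_t,\z_t,B_t)\in\cS_{\rho+\delta}$, and the regret against $\uu$ in round $t$ is $p_t(\uu)-B_t$.

\emph{Segments.} For $k=0,\dots,L$, let $\tau_k$ be the first round with $\|\z_t\|\le2^{-k}$, or $T+1$ if there is none. Thus $\tau_0=1$. Put $\tau_{L+1}=T+1$. The rounds $\tau_k$ cost at most $L+1$ in total. Every other round lies in one of the segments $I_k=\{t:\tau_k<t<\tau_{k+1}\}$.

Fix a nonempty segment $I=I_k$. Consider the experts with $\tau=\tau_k$, $r=2^{-k}$ and the above rate $\eta$. They all have $\uu\in K_e$, and they all assign the same labels.

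\emph{Types of labels.} For $t\in I$ we have $\|\z_t\|\le D_t\le\|\z_t\|+2r$. If $k<L$, then $\|\z_t\|>r/2$. If $k=L$ and round $t$ is not negligible, then $D_t\ge b_t>4r$. In both cases $D_t\le5\|\z_t\|$.

So Lemma~\ref{lem:dich} applies to the rounds of $I$ with label $(i,j)$, with $\gamma=2^{-i}$ and $\lambda=2^{-j}/5$. Say that a label has type I if its rounds in $I$ satisfy (I). Otherwise they satisfy (II). The negligible label has type I, because there $b_t^2\le16/T^2\le\Lambda^2/T$.

\emph{Choice of the threshold.} Let $X=\Lambda+\sum_{t\in I}B_t$. For each label of type I, sum $b_t^2$ over its rounds in $I$. Let $S^*$ be the largest of these sums, or $0$ if there is no such label. Then $S^*\le\Lambda X$ by (I), and $S^*\le4T$. Select the expert whose threshold $S$ is the least power of two that is at least $\max\{1,S^*\}$. It satisfies $S\le3\Lambda X$.

The rounds of $I$ with $E_t\le S$ use the linear surrogate, and their values $b_t^2$ sum to at most $JS$. A round of $I$ with $E_t>S$ cannot have a label of type I, so it satisfies (II). In such a round $\beta\nu_t=\eta\sqrt d\,b_t\le\eta\Lambda\le1/(2A)$. The Huber surrogate is therefore used, and $d\,h_{\nu_t}(p_t(\uu))\le\Lambda(B_t+\Lambda/T)$. Altogether,
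$$\sum_{t\in I}\big(s_t(\uu)+p_t(\uu)\big)\le A\eta(JS+\Lambda X)\le4AJ\eta\Lambda X\le X .$$
Lemma~\ref{lem:expert} now gives
$$\sum_{t\in I}\big(p_t(\uu)-B_t\big)\le\Lambda+\frac{9L}\eta\le CL^3\Lambda .$$
Summing over the $L+1$ segments proves \eqref{eq:core}.

\emph{Conclusion.} Take $\rho=\omega$ and use $H_\omega\le\Gamma_T^\omega$. This gives the second bound in \eqref{eq:main1}, and hence the first bound in \eqref{eq:main2}. Next take $\rho=\omega+\delta$ and use $H_{\omega+\delta}\le200L\,V_T^\omega$. This gives the first bound in \eqref{eq:main1} for margin $\omega+2\delta$, and it remains to replace $\delta$ by $\delta/2$.

For the last bound keep $\rho=\omega+\delta$, and take $(\g,\z,B)\in\cS_{\omega+2\delta}$. If $\z=\mathbf0$ or $\|\g\|<2^{-L}$, then $\sqrt{TQ}\le1$. Otherwise apply Lemma~\ref{lem:dich} to this one triple, with $\gamma=\|\g\|$, $\lambda=\|\z\|$ and $b_t=\gamma\lambda$. By \eqref{eq:huber}, either alternative gives $B+\Lambda/T\ge Q/\Lambda$. Hence $\min\{Q/B,\sqrt{TQ}\}\le2\Lambda$. Apply Lemma~\ref{lem:hard} and again replace $\delta$ by $\delta/2$.
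\end{proof}

The formula turns the analysis of a new class into a calculation. For example, take $p\in[1,2]$ and $\kappa>0$. Let $\F_{p,\kappa}$ consist of the functions that are twice continuously differentiable on an open convex set, are infinite outside it, and satisfy there
$$\e^\top\nabla^2f(\x)\,\e\ \ge\ \kappa\,|\ip{\nabla f(\x)}{\e}|^p\qquad\text{for all unit vectors }\e .$$
This class is geometric because $|\cdot|^p$ is convex. The case $p=2$ is exp-concavity, and $p=0$ would be strong convexity.

\begin{corollary}\label{cor:p}
Let $G=D=1$ and $\kappa\le d^{p/2-1}/8$, and fix $\omega\in(0,1)$. Up to factors polylogarithmic in $T$, the quantity $1+V_T^\omega(\F_{p,\kappa})$ equals
$$\min\{d^{p/2}/\kappa,\ \sqrt T\},$$
and Algorithm~\ref{alg:meta} attains this regret without knowing $p$ or $\kappa$.
\end{corollary}

\noindent The calculation is in Appendix~\ref{app:p}. These losses are $\kappa$-exp-concave and need not be strongly convex. The guarantees of \cite{metagrad,maler,yang} for this class therefore have $d/\kappa$ in place of $d^{p/2}/\kappa$.

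\medskip\noindent\textbf{Remark 1 (the margin).} Theorem~\ref{thm:main} compares two games whose margins differ by $\delta$. For most margins this difference costs only one more logarithm. The function $\omega\mapsto\ln(1+V_T^\omega)$ is nonincreasing with values in $[0,2L]$. The set of $\omega>\delta$ at which it has fallen by more than $1$ since $\omega-\delta$ thus has measure at most $2L\delta$. Take $\delta=1/(30L)$. For at least nine tenths of all $\omega\in(0,1]$, we get $R_T\le CL^7(1+V_T^\omega(\F))$ on losses with that same margin $\omega$.

\medskip\noindent\textbf{Remark 2 (invariance is needed).} A class $\{f\}$ with one member is closed under averaging and has minimax regret $0$. Yet for $d\ge2T$, every deterministic first-order learner on a ball has regret $\Omega(\sqrt T)$ on some repeated $1$-Lipschitz loss \cite{ny}. So there is no dimension-free version of Theorem~\ref{thm:main} for arbitrary classes.

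\medskip\noindent\textbf{Remark 3 (the standard classes).} The exact classical rates can be kept. Let $N$ be the number of our experts, and add the experts of \cite{maler} with $N$ times their prior weights. This at most doubles the total weight in Appendix~\ref{app:meta}. Each surrogate of \cite{maler}, evaluated at its expert's prediction, is at least $-\eta\bar p_t+\eta^2\bar p_t^2$. The meta regret bounds of \cite{maler} therefore grow by at most $\ln2$, and its three regret bounds hold together with Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Remark 4 (computation).} There are $O(TL^3)$ experts, and each needs the mean of an explicit log-concave density. Reporting a point of $K$ within $1/T$ of that mean changes Lemma~\ref{lem:expert} by at most $2$. Under the usual oracle assumptions on $K$, log-concave sampling \cite{lv} therefore gives a randomized polynomial-time implementation.

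\section{Conclusion and Future Work}

Under gradient feedback, one algorithm is minimax optimal for all geometric classes of convex losses, up to logarithms of $T$ and with no loss in the dimension. The minimax regret of such a class can be read off from one function at two points.

We have not tried to optimize the power of $\log T$, and its best value is open. It would also be useful to replace the sampling step by an $O(d^2)$ update, to weaken closure under averaging, and to settle the corresponding question when the whole loss function is revealed.

\appendix

\section{Proof of Meta Regret}\label{app:meta}

We follow the potential argument of \cite{gse,metagrad}. Since $|\eta^ep_t(\y_t^e)|\le1/2$, all weights stay positive. By the choice of $\x_t$,
$$\sum_eW_{t+1}^e-\sum_eW_t^e=\Big\langle\g_t,\sum_{e\text{ awake}}W_t^e\eta^e(\x_t-\y_t^e)\Big\rangle=0 .$$
So every weight is at most the number of experts, $N=TL(L+1)(L+3)$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, we obtain
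$$\sum_{\tau<t\le\tau'}(\eta\bar p_t-\eta^2\bar p_t^2)\le\ln W_{\tau'+1}^e\le\ln N\le6L .$$
Dividing by $\eta$ proves Lemma~\ref{lem:meta}. \qed

\section{Proof of Corollary~\ref{cor:p}}\label{app:p}

By Theorem~\ref{thm:main}, it suffices to show that for every $\omega\in(0,1]$,
$$\tfrac18\min\{d^{p/2}/\kappa,\sqrt T\}\ \le\ \Gamma_T^\omega(\F_{p,\kappa})\ \le\ \min\{8d^{p/2}/\kappa,\sqrt T\}.$$

\emph{Upper bound.} Let $\phi$ be the restriction of $f$ to the segment from $\x$ to $\uu$, parametrized by arc length. Put $\ell=\|\uu-\x\|\le1$ and $a=|\phi'(0)|\le1$. As long as $\phi'(y)-\phi'(0)\le a/2$, we have $\phi''(y)\ge\kappa(a/2)^p$. Since $\kappa(a/2)^p\le a/2$, it follows that $\phi'(y)-\phi'(0)\ge\kappa(a/2)^py$ on $[0,\ell]$. Hence $B\ge\kappa a^p\ell^2/8$. On the other hand,
$$Q\le\ell^2\min\{da^2,1\}\le\ell^2d^{p/2}a^p .$$
Together with $Q\le1$, this gives the upper bound.

\emph{Lower bound.} Put $c=2\kappa d^{-p/2}\le1/(4d)$. On the open unit ball let
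$$f(\x)=\frac{x_1}2+\frac c2\big(dx_1^2+\|\x\|^2\big).$$
This function is $1$-Lipschitz there. For a unit vector $\e$ with first coordinate $a$, we have $|\ip{\nabla f(\x)}{\e}|\le|a|+d^{-1/2}$. Therefore
$$\kappa|\ip{\nabla f(\x)}{\e}|^p\le\kappa d^{-p/2}(\sqrt d\,|a|+1)^2\le c\,(da^2+1)=\e^\top\nabla^2f(\x)\,\e ,$$
so $f\in\F_{p,\kappa}$. Take $\x=\mathbf0$ and a point $\uu$ with $\|\uu\|=1/4$ and $u_1=1/(4\sqrt d)$. Then $Q=1/64$ and $B=c/16$. Thus $Q/B=d^{p/2}/(8\kappa)$ and $\sqrt{TQ}=\sqrt T/8$. \qed

\end{document}
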